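# Efficiency through Convexity: Switched Linear Gaussian Systems Forget Quickly on Bounded Convex Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite abstractions of *stochastic hybrid systems* (SHS) lose accuracy because the sequence of visited cells is not Markov. This work bounds the memory of that sequence for switched affine dynamics with nondegenerate Gaussian noise and bounded convex cells. Let $D$ and $D'$ bound the diameters of the cells and of their one-step images, in units of the noise. We prove that, over any $n$ steps through prescribed cells, the transition operator has projective diameter at most
$$\frac{\pi^2}{4}\Big(\frac{D^2}{n}+\frac{DD'}{n^2}\Big).$$
The constant in the leading term is optimal, no stability is assumed, and the dimension enters only through $D$ and $D'$. The past is thus forgotten, in relative error, on the time scale $D^2+\sqrt{DD'}$, where the classical one-step estimate gives $e^{DD'/2}$.

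We obtain three further results. (i) On a fixed convex partition, an interval Markov decision process with polynomially long memory, and size exponential in that memory, yields temporal logic strategies that are near-optimal among those that observe cells. (ii) For one mode and a convex polytope, unbounded-until probabilities can be approximated with relative error $\varepsilon$ in randomized time polynomial in the input size, $D$, $D'$ and $1/\varepsilon$. (iii) For compact convex input and safe sets, a lookahead polynomial in the diameters and $\log(1/\varepsilon)$ attains the optimal failure probability within a factor $1+\varepsilon$ at every horizon.

## 1 Introduction

*Stochastic hybrid systems* combine discrete decisions with noisy continuous dynamics. In safety-critical applications, the events of interest are rare and the horizons are long. A useful guarantee must then have a small relative error that survives a very large number of steps.

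The usual route to such guarantees is a finite abstraction [2]. Cauchi et al. [1] abstract switched linear Gaussian systems into *interval Markov decision processes* (IMDPs) over convex cells. They use log-concavity of the one-step kernel to compute the intervals, and they treat unbounded horizons. Accuracy is normally gained by shrinking the cells, and convergence under such refinement is studied in [3]. An alternative is to keep the cells and remember the last few that were visited. Banse et al. [4] do this for ergodic uncontrolled processes, and Kara and Yüksel [5] do it for partially observed control under filter stability conditions.

How much must be remembered? The classical projective-metric argument [6] applies to arbitrary dynamics, but it gives a memory exponential in the product of the diameters of a cell and of its image. For boxes of fixed side, this is exponential in the dimension. Whiteley [7] obtains dimension-free Wasserstein rates from log-concavity when the dynamics contract or the observations are sufficiently strongly log-concave. For self-adjoint diffusions killed outside one convex set, the fundamental gap theorem [8] gives the sharp asymptotic rate, and [9] treats a class of non-symmetric operators. To our knowledge, no polynomial bound was available for arbitrary linear dynamics, even without switching.

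This paper proves such a bound for switched affine systems with nondegenerate Gaussian noise. The contributions are as follows.

- (i) We prove a dimension-free forgetting inequality along every sequence of modes and bounded convex cells (Theorem 1). It also gives a spectral gap for killed diffusions with any affine drift on a bounded convex domain (Corollary 1).
- (ii) We show that the intervals of an IMDP with memory close exponentially fast on a fixed convex partition. This solves unbounded-horizon synthesis over cell-based strategies to any precision (Theorem 2).
- (iii) For one mode and a convex polytope, we reduce unbounded-horizon verification to polynomially many convex volume computations, when the diameters are polynomially bounded (Theorem 3).
- (iv) We prove a nonlinear counterpart for state feedback with convex input and safe sets. It bounds the lookahead needed for near-optimal safety at all horizons (Theorem 4).
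- (v) We show that the leading constant and the quadratic time scale in (i) are optimal, and that convexity cannot be dropped (Proposition 1).

## 2 Problem Formulation

### 2.1 Stochastic Hybrid Systems

We use the model of [1], with an offset added to each mode.

**Definition 1 (SHS).** An SHS has a finite set of modes $A$ and a state in $\mathbb R^m$ that evolves as
$$\mathbf x(k+1)=F(a_k)\mathbf x(k)+b(a_k)+\Sigma(a_k)^{1/2}w(k),\qquad a_k\in A .$$
The $w(k)$ are independent standard Gaussian vectors. Each $\Sigma(a)$ is positive definite, and the matrices $F(a)$ are arbitrary. The transition kernel is denoted by $T(\cdot\mid x,a)$.

The set of interest $X$ is a disjoint union of finitely many *cells* $q\in Q$. Each cell is a bounded convex Borel set with nonempty interior. We put $q_u=\mathbb R^m\setminus X$. Let $\operatorname{diam}_a(B)$ be the Euclidean diameter of $\Sigma(a)^{-1/2}B$, and define
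$$D=\max_{a,q}\operatorname{diam}_a(q),\qquad D'=\max_{a,q}\operatorname{diam}_a(F(a)q),\qquad n_*=\big\lceil 2D^2+2\sqrt{DD'}\,\big\rceil .$$

A *word* of length $n$ is a sequence $\omega=q_0a_0q_1\cdots a_{n-1}q_n$ of cells and modes. A function on a cell is *admissible* if it is Borel, bounded, nonnegative and not almost everywhere zero. For admissible $f$ on $q_n$ and $x\in q_0$, let
$$K_\omega f(x)=\mathbb E\big[f(\mathbf x(n))\,\mathbf 1\{\mathbf x(1)\in q_1,\dots,\mathbf x(n)\in q_n\}\ \big|\ \mathbf x(0)=x\big],$$
where the modes applied are those of $\omega$.

### 2.2 Temporal Logic Specifications

Each cell carries a set of atomic propositions. As in [1], a specification $\varphi$ is a co-safe or bounded LTL formula, represented by a deterministic finite automaton (DFA) for its good prefixes [13]. A run *succeeds* when the DFA accepts before the state leaves $X$. It *fails* when, before that, the state leaves $X$ or acceptance becomes impossible. Its *duration* is the time of success or failure.

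A *cell-based strategy* $\sigma$ chooses the next mode from the word observed so far. Strategies refined from an abstraction as in [1] have this form. We write $P(\varphi\mid x_0,\sigma)$ for the probability of success from $x_0\in X$.

### 2.3 Problem Statement

The *projective diameter* of a word is
$$\Delta(\omega)=\sup_{f,g}\ \sup_{x,y\in q_0}\ \log\frac{K_\omega f(x)\,K_\omega g(y)}{K_\omega g(x)\,K_\omega f(y)},$$
where $f$ and $g$ are admissible. Take $g=1$ to see its meaning. Conditionally on $\omega$, moving the starting point changes the probability of any event concerning $\mathbf x(n)$, however rare, by a factor of at most $e^{\Delta(\omega)}$.

**Problem 1 (Forgetting).** Bound $\Delta(\omega)$ uniformly over all words of a given length. Deduce how much memory, or lookahead, suffices for verification and synthesis over arbitrarily long horizons.

### 2.4 Overview of Proposed Approach

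Take two paths through the same cells and move each gradually towards the other, until they have exchanged endpoints. By convexity, the new paths visit the same cells. By linearity, the extra noise energy they need is controlled by the speed of the exchange. A four-function Prékopa–Leindler inequality [10] turns this comparison of paths into a comparison of probabilities. Slow deformations in two opposite directions are familiar from statistical mechanics [21]. All proofs are in Appendix A.

## 3 Preliminaries

### 3.1 Markov Models

An IMDP has finitely many states and actions, and an interval $[\check P,\hat P]$ for each transition probability. After each history and action, an *adversary* selects a distribution within these intervals. For a strategy $\sigma$, let $\check p^\sigma$ and $\hat p^\sigma$ be the infimum and supremum of the success probability over adversaries. A strategy maximizing $\check p^\sigma$ exists and can be taken memoryless on the product with the DFA [1, 14].

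We need one bound on exit probabilities. For a standard normal $Z$ and $t\ge0$, Jensen's inequality gives $\Pr(|Z|>t)=e^{-t^2/2}\,\mathbb E e^{-t|Z|}\ge\frac12e^{-t^2}$. Projecting onto a line, we obtain
$$\operatorname{diam}_a(B)\le W\quad\Longrightarrow\quad T(\mathbb R^m\setminus B\mid x,a)\ge\tfrac12e^{-W^2/4}.\tag{1}$$

### 3.2 The Projective Metric

For positive functions on a set, let $d(f,g)=\operatorname{osc}\log(f/g)$, where $\operatorname{osc}=\sup-\inf$. Let $K$ be a positive linear operator whose images of admissible functions have $d$-diameter $\Delta$. The inequalities of Birkhoff [11] and Hopf [12] are
$$d(Kf,Kg)\le\tanh(\Delta/4)\,d(f,g),\qquad \operatorname{osc}\frac{Kf}{Kg}\le\tanh(\Delta/4)\operatorname{osc}\frac fg .\tag{2}$$
In the second, $g$ is positive and $f$ is any real function with $f/g$ bounded.

### 3.3 A Four-Function Inequality

For a pair of points $(x,y)$ and $\theta\in[0,1]$, write
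$$x_\theta=x+\theta(y-x),\qquad y_\theta=y-\theta(y-x).$$
Let $f_1,\dots,f_4$ be nonnegative integrable Borel functions on $\mathbb R^m$, and fix $\theta$. Cordero-Erausquin and Maurey proved that
$$f_1(x)f_2(y)\le f_3(x_\theta)f_4(y_\theta)\ \ \text{for all }x,y\quad\Longrightarrow\quad\int f_1\int f_2\le\int f_3\int f_4 .\tag{3}$$
This is [10, Theorem 1.6] for the map $(x,y)\mapsto(x_\theta,y_\theta)$, which has norm one and fixes the diagonal.

## 4 Forgetting on Convex Cells

The following notion interpolates between a trivial identity and the bound that we want.

**Definition 2 (Exchange cost).** A pair $(f,g)$ has *exchange cost at most $c$ at $\theta$* on a convex set if, for all $x,y$ in that set,
$$f(x)\,g(y)\le e^c\,g(x_\theta)\,f(y_\theta).$$

At $\theta=1$ every pair has cost zero. At $\theta=0$ the condition reads $d(f,g)\le c$. The next lemma gives the price of changing the parameter during one step. Let $Sf(u)=\mathbb Ef(u+w)$, where $w$ is standard Gaussian and $f$ is extended by zero.

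**Lemma 1.** *Let $q$ be convex with Euclidean diameter at most $D$. Let $f,g$ be admissible on $q$, with exchange cost at most $c$ at $\eta\in[0,1]$. Then, at $\theta\in[0,1]$, the pair $(Sf,Sg)$ has exchange cost at most*

*(a) $c+(\eta+\theta-2\eta\theta)DD'$ on every convex set of diameter at most $D'$;*

*(b) $c+\dfrac{(\eta-\theta)^2}{4\theta(1-\theta)}D^2$ on all of $\mathbb R^m$, provided that $0<\theta<1$.*

Part (b) holds however far apart the two means are, which is why stability plays no role. It also suggests moving $\theta$ at constant speed in the metric $d\theta^2/(4\theta(1-\theta))$. In that metric, $[0,1]$ has length $\pi/2$.

**Theorem 1.** *For every SHS with cells as in Section 2.1 and every word $\omega$ of length $n\ge1$,*
$$\Delta(\omega)\le\frac{\pi^2}{4}\Big(\frac{D^2}{n}+\frac{DD'}{n^2}\Big).\tag{4}$$
*If $n\ge n_*$, then also*
$$\Delta(\omega)\le\Delta_n:=4e^{-\lfloor n/n_*\rfloor}.\tag{5}$$

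For comparison, a single step has diameter at most $DD'$. Applying (2) step by step gives the factor $\tanh(DD'/4)$, and hence a time scale of order $e^{DD'/2}$.

In continuous time, the dependence on the dynamics disappears entirely.

**Corollary 1.** *Let $\Omega\subset\mathbb R^m$ be bounded, open and convex, with Euclidean diameter $D$. For any matrix $M$ and vector $b$, the semigroup of $d\mathbf x=(M\mathbf x+b)\,dt+dW$, killed on leaving $\Omega$, has projective diameter at most $\pi^2D^2/(4t)$ at time $t$. If $\lambda_1$ is the principal Dirichlet eigenvalue of $-\frac12\nabla^2-(Mx+b)\cdot\nabla$, then every other eigenvalue $\lambda$ satisfies*
$$\operatorname{Re}\lambda-\lambda_1\ge\frac1{2D^2}.$$

**Remark 1.** For symmetric $M$, the operator is conjugate to a Schrödinger operator with convex potential, and [8] gives the sharp gap $3\pi^2/(2D^2)$. Corollary 1 has a smaller constant but covers all rotations and shears.

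## 5 SHS Abstraction as an IMDP with Memory

Fix an initial state $x_0\in X$ and a memory length $\ell\ge n_*$. We construct an IMDP $\mathcal I_\ell$.

**IMDP States and Labels.** The states are the words of length $\ell$, the shorter words that start in the cell of $x_0$, and an absorbing state $q_u$. The initial state is the cell of $x_0$. A word carries the label of its last cell.

**IMDP Actions and Transition Probabilities.** The actions are the modes. For $q\in Q\cup\{q_u\}$, let
$$p(q\mid\omega,a,x)=\frac{K_\omega[T(q\mid\cdot,a)](x)}{K_\omega1(x)} .$$
An outcome $q\in Q$ leads to the word $\omega aq$, cut to its last $\ell$ steps. The outcome $q_u$ leads to the absorbing state. If $\omega$ is shorter than $\ell$, the probability of the outcome is exactly $p(q\mid\omega,a,x_0)$. Otherwise, $\check P$ and $\hat P$ are the infimum and supremum of $p(q\mid\omega,a,x)$ over $x$ in the first cell of $\omega$. Setting $\ell=0$ would give the intervals of [1].

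Let $\bar\tau\ge1$ bound the expected duration of a run of the SHS under all cell-based strategies. By (1), we may always take $\bar\tau=2e^{W^2/4}$, where $W=\max_a\operatorname{diam}_a(X)$.

**Theorem 2.** *Every interval of $\mathcal I_\ell$ satisfies $\hat P\le e^{\Delta_\ell}\check P$. Let $0<\varepsilon<1$ and $\ell\ge n_*\lceil\log(8\bar\tau/\varepsilon)\rceil$. Then, for every cell-based strategy $\sigma$,*
$$\check p^\sigma\le P(\varphi\mid x_0,\sigma)\le\hat p^\sigma\le\check p^\sigma+\varepsilon .$$
*In particular, a strategy maximizing $\check p^\sigma$ is $\varepsilon$-optimal among all cell-based strategies, including those with unbounded memory.*

Memory $n_*\lceil W^2/4+\log(16/\varepsilon)\rceil$ therefore suffices for every specification, and no cell has to be subdivided.

**Remark 2.** The optimization over $x$ can be avoided. Evaluating $p$ at one point and widening by the factors $e^{\pm\Delta_\ell}$ gives sound intervals. The number of states is $O((|Q||A|)^{\ell+1}+\ell)$, which is exponential in $n_*$. The next section treats a case in which this growth does not occur.

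## 6 Unbounded-Horizon Verification

Consider one mode and two full-dimensional convex polytopes $C$ and $G$ with disjoint interiors. Let $x_0\in C\setminus G$, and compute $D$, $D'$ and $n_*$ for the single cell $C$. Let $\tau$ be the first exit time from $C$. The probability of $C\,\mathcal U\,G$ is $\Pr(\mathbf x(\tau)\in G)$, and the probability of violating $\mathcal G^{\le k}C$ is $\Pr(\tau\le k)$. Put
$$s_t=\Pr(\tau>t),\qquad e_t=\Pr(\tau=t),\qquad g_t=\Pr(\tau=t,\ \mathbf x(t)\in G).$$

**Theorem 3.** *(a) For $k>\ell\ge n_*$, the two sides of each relation below agree within a factor $e^{\Delta_\ell}$:*
$$\Pr(\mathbf x(\tau)\in G)\approx\sum_{t=1}^{\ell}g_t+s_\ell\frac{g_{\ell+1}}{e_{\ell+1}},\qquad\quad \mathbb E\tau\approx\sum_{t=0}^{\ell-1}s_t+\frac{s_\ell^2}{e_{\ell+1}},$$
$$\Pr(\tau\le k)\approx\sum_{t=1}^{\ell}e_t+s_\ell\Big(1-\Big(1-\frac{e_{\ell+1}}{s_\ell}\Big)^{k-\ell}\Big).$$

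*(b) Suppose that the data are rational, the polytopes are given by inequalities, $k\ge1$ is given in binary, and an integer $\rho\ge D+D'$ is given. A randomized algorithm returns floating-point approximations of all three quantities, with relative error $\varepsilon$ and confidence $1-\delta$. Its running time is polynomial in the input length, $\rho$, $1/\varepsilon$ and $\log(1/\delta)$.*

Finite-horizon reachability is already known to reduce to Gaussian integrals over polytopes [16]. Replacing a long stay in a region by a single state is the idea behind quasi-stationary simulation [15]. Theorem 1 supplies a polynomial time after which this replacement is provably accurate, even when $\mathbb E\tau$ is exponentially large.

## 7 Strategy Synthesis with Convex Inputs

We now let the controller observe the exact state and choose from a convex set of inputs:
$$\mathbf x(k+1)=F\mathbf x(k)+a_k+w(k),\qquad a_k\in A .$$
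Here $A\subset\mathbb R^m$ is nonempty, compact and convex, and coordinates are chosen so that the noise is standard Gaussian. The safe set $C$ is compact and convex, with nonempty interior. In this section,
$$D=\operatorname{diam}C,\qquad D'=\operatorname{diam}(FC+A),\qquad\rho=D+D'+2 .$$
For admissible $f$ on $C$ and $x\in C$, the Bellman operator is
$$\mathcal Bf(x)=\max_{a\in A}Sf(Fx+a).$$
The maximal probability of $\mathcal G^{\le k}C$ over all feedback strategies is $V_k=\mathcal B^k1$, and measurable maximizers exist [16, 18].

Since $\mathcal B$ is nonlinear, (2) does not apply. We obtain a contraction by letting the exchange parameter move at random. The proof combines Borell's stochastic method [19] with reflection coupling [20].

**Lemma 2.** *Let $f,g$ be admissible on $C$, with exchange cost at most $c/\sqrt\theta$ at every $\theta\in(0,1)$, where $c\ge0$. Then, on every convex set of diameter at most $D'$, the pair $(Sf,Sg)$ has the same property with $c$ replaced by $\big(1-\frac1{5\rho^2}\big)c$.*

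The *$n$-lookahead strategy* acts as follows. With $j$ steps remaining, it applies an input that attains the maximum in $\mathcal BV_{\min(j-1,n)}$.

**Theorem 4.** *In the convex setting of this section, for every matrix $F$, all admissible $f,g$ and all $n\ge1$,*
$$d(\mathcal B^nf,\mathcal B^ng)\le\rho^2e^{-n/(8\rho^2)} .\tag{6}$$
*Let $0<\varepsilon<1$ and $n\ge8\rho^2\big(D^2/4+\log(2\rho^2/\varepsilon)\big)$. For every horizon $k$ and every $x\in C$, the probability $U_k(x)$ that the $n$-lookahead strategy satisfies $\mathcal G^{\le k}C$ obeys*
$$U_k(x)\ge V_k(x)^{1+\varepsilon},\qquad\text{and hence}\qquad1-U_k(x)\le(1+\varepsilon)\big(1-V_k(x)\big).$$

**Remark 3.** Theorem 4 bounds the number of Bellman iterations, and says nothing about the cost of one iteration. It uses the convexity of $A$, so it does not cover state feedback over finitely many modes.

## 8 Case Studies

The case studies are analytical.

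### 8.1 Case Study 1 - Tightness

Three scalar systems with unit noise show the limits of Theorem 1.

**Proposition 1.**

*(a) For every $c<\pi^2/4$ and all large $n$, there is a scalar SHS with one cell and $D'\le2D$, and a word of length $n$, such that $\Delta(\omega)>cD^2/n$.*

*(b) For $\mathbf x(k+1)=\mathbf x(k)+w(k)$ on an interval of length $D$, the word of length $n$ has $\Delta(\omega)\ge4e^{-2\pi^2n/D^2}$.*

*(c) For the same dynamics on the nonconvex set $\{r\le|x|\le r+1\}$, we have $\Delta(\omega)\ge\log9$ whenever $1\le n\le e^{2r^2}/4$.*

Thus the forgetting time is quadratic in the diameter for an interval, and can be exponential for a union of two intervals.

### 8.2 Case Study 2 - Scaling in Continuous Dimension

Take the set $[-1,1]^m$ of the third case study in [1], with noise covariance $0.01I$. Treat it as a single cell, and allow any matrix with $\|F\|\le1$. Then $D^2=400m$ and $D'\le D$, so $n_*\le840m$. The one-step estimate guarantees only a time scale of order $e^{200m}$. Theorem 3 verifies this whole family over unbounded horizons in polynomial time, whereas a grid that merely halves each side has $2^m$ cells.

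## 9 Conclusions

On bounded convex cells, switched affine systems with nondegenerate Gaussian noise forget their past in polynomially many steps, in relative error and without any stability assumption. This bounds the memory of accurate abstractions and, in the convex cases treated here, the horizon needed for verification and the lookahead needed for safety synthesis. Degenerate noise remains open, as does the question of whether Corollary 1 holds with the constant $3\pi^2/2$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\gamma$ be the standard Gaussian density, and fix a pair of means $(u,v)$. For $x,y\in q$, put $r=y-x$, $s=v-u$ and $\zeta=\eta r-\theta s$. Then
$$x_\eta-u_\theta=(x-u)+\zeta,\qquad y_\eta-v_\theta=(y-v)-\zeta .$$
Expanding the squares gives
$$\begin{aligned}\log\frac{\gamma(x-u)\,\gamma(y-v)}{\gamma(x_\eta-u_\theta)\,\gamma(y_\eta-v_\theta)}&=|\zeta|^2-\langle\zeta,r-s\rangle\\&=(\eta+\theta-2\eta\theta)\langle r,s\rangle-\eta(1-\eta)|r|^2-\theta(1-\theta)|s|^2 .\end{aligned}$$

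In case (a), drop the last two terms and use $|r|\le D$ and $|s|\le D'$. In case (b), maximize over $s\in\mathbb R^m$. Since
$$(\eta+\theta-2\eta\theta)^2-4\eta(1-\eta)\theta(1-\theta)=(\eta-\theta)^2,$$
the maximum equals $(\eta-\theta)^2|r|^2/(4\theta(1-\theta))$.

Let $c'$ be the cost claimed in the relevant case. Multiplying by the hypothesis on $(f,g)$, we obtain
$$f(x)\gamma(x-u)\cdot g(y)\gamma(y-v)\le e^{c'}\,g(x_\eta)\gamma(x_\eta-u_\theta)\cdot f(y_\eta)\gamma(y_\eta-v_\theta).$$
This also holds when $x$ or $y$ lies outside $q$, because the left side then vanishes. Inequality (3) with parameter $\eta$ yields $Sf(u)\,Sg(v)\le e^{c'}Sg(u_\theta)\,Sf(v_\theta)$. ∎

### A.2 Proof of Theorem 1

Let $f_n=f$ and $g_n=g$ be admissible on $q_n$. For $k<n$, define $f_k(x)=\int_{q_{k+1}}f_{k+1}(y)\,T(dy\mid x,a_k)$ on $q_k$, and define $g_k$ likewise. Then $f_0=K_\omega f$ and $g_0=K_\omega g$.

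Affine maps commute with $(x,y)\mapsto(x_\theta,y_\theta)$, and each $q_k$ is convex. Hence Lemma 1, applied in the coordinates that whiten $\Sigma(a_k)$, transfers an exchange bound from $(f_{k+1},g_{k+1})$ on $q_{k+1}$ to $(f_k,g_k)$ on $q_k$.

Put $h=\pi/(2n)$ and $\theta_k=\sin^2(kh)$. The pair $(f_n,g_n)$ has cost zero at $\theta_n=1$. Use part (b) for $k=n-1,\dots,1$ and part (a) for $k=0$. This gives
$$d(f_0,g_0)\le\theta_1DD'+D^2\sum_{k=1}^{n-1}\frac{(\theta_{k+1}-\theta_k)^2}{4\theta_k(1-\theta_k)} .$$
We have $\theta_{k+1}-\theta_k=\sin h\,\sin((2k+1)h)$ and $4\theta_k(1-\theta_k)=\sin^2(2kh)$. The $k$-th term is therefore
$$\sin^2h\,\big(\cos h+\sin h\,\cot(\pi k/n)\big)^2 .$$
The cotangents sum to zero, and their squares sum to $(n-1)(n-2)/3$. Thus the whole sum is at most $h^2(n-1+\pi^2/12)\le nh^2$. Since $\theta_1\le h^2$, inequality (4) follows.

For $n\ge n_*$, we have $D^2/n+\sqrt{DD'}/n\le\frac12$, so (4) gives $\Delta(\omega)\le\pi^2/8$. Now split a word into $j=\lfloor n/n_*\rfloor$ blocks, each of length at least $n_*$. Apply this bound to the last block and (2) to the others. We get
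$$\Delta(\omega)\le\frac{\pi^2}8\Big(\frac{\pi^2}{32}\Big)^{j-1}=4\Big(\frac{\pi^2}{32}\Big)^j\le4e^{-j}.\qquad∎$$

### A.3 Proof of Corollary 1

Sample the diffusion with step $h=t/2^j$. The sampled system has matrix $e^{hM}$ and noise covariance $h(I+O(h))$. For the cell $\Omega$, both diameters in (4) equal $Dh^{-1/2}(1+O(h))$. With $n=t/h$, the right side of (4) tends to $\pi^2D^2/(4t)$.

A path that reaches $\partial\Omega$ almost surely crosses a supporting hyperplane immediately afterwards. Hence the sampled survival events decrease, up to a null set, to survival on $[0,t]$. The cross ratios converge, which proves the bound for the killed semigroup $P_t$.

Let $\phi_1>0$ be the principal eigenfunction and $\phi$ an eigenfunction for $\lambda\ne\lambda_1$. Both are bounded. The ratio $\phi/\phi_1$ is nonconstant. It is also bounded, because $|\phi|$ is at most a multiple of $P_t1$ and $d(P_t1,P_t\phi_1)<\infty$.

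Apply Hopf's inequality with $g=\phi_1$ and $f=\operatorname{Re}(z\phi)$, and take the supremum over $|z|=1$. At $t=2D^2$ this gives
$$e^{-(\operatorname{Re}\lambda-\lambda_1)t}\le\tanh(\pi^2/32)<e^{-1}.\qquad∎$$

### A.4 Proof of Theorem 2

The bound on the intervals is (5) with $f=T(q\mid\cdot,a)$ and $g=1$.

Consider an observed history whose last $\ell$ steps form $\omega$. By the Markov property, the conditional law of the next outcome under mode $a$ is a mixture of the laws $p(\cdot\mid\omega,a,x)$ over the first cell of $\omega$. It therefore lies within the intervals. For shorter histories, the IMDP uses the exact law. The true cell process is thus generated by an adversary, and $\check p^\sigma\le P(\varphi\mid x_0,\sigma)\le\hat p^\sigma$.

Under any other adversary, each history of length $t$ has at least $e^{-t\Delta_\ell}\ge1-t\Delta_\ell$ times its true probability. Sum over the histories that end at the moment of success. The success probability is then at least its true value minus $\bar\tau\Delta_\ell$. The same holds for failure.

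The true run ends almost surely, so the two success probabilities differ by at most $\bar\tau\Delta_\ell\le\varepsilon/2$. Hence $\hat p^\sigma-\check p^\sigma\le\varepsilon$. If $\sigma^*$ maximizes the lower bound, then for every $\sigma$,
$$P(\varphi\mid x_0,\sigma^*)\ge\check p^{\sigma^*}\ge\check p^\sigma\ge P(\varphi\mid x_0,\sigma)-\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 3

**Part (a).** Let $\omega$ be the word of length $\ell$ that stays in $C$. For $t\ge\ell$, let $\nu$ be the law of $\mathbf x(t-\ell)$ restricted to $\{\tau>t-\ell\}$. Then $s_t$, $e_{t+1}$ and $g_{t+1}$ are the $\nu$-integrals of
$$K_\omega1,\qquad K_\omega[T(\mathbb R^m\setminus C\mid\cdot)],\qquad K_\omega[T(G\mid\cdot)].$$
A ratio of two such integrals lies between the infimum and supremum of the ratio of the integrands. By (5), the ratios $g_{t+1}/e_{t+1}$ and $h_t=e_{t+1}/s_t$ are within a factor $e^{\Delta_\ell}$ of their values at $t=\ell$.

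By (1), $\tau$ is almost surely finite, so $\sum_{t\ge\ell}e_{t+1}=s_\ell$. The first two relations now follow from
$$\sum_{t\ge\ell}g_{t+1}=\sum_{t\ge\ell}e_{t+1}\frac{g_{t+1}}{e_{t+1}},\qquad\sum_{t\ge\ell}s_t=\sum_{t\ge\ell}\frac{e_{t+1}}{h_t}.$$

For the third, write $\Pr(\ell<\tau\le k)=s_\ell\big(1-\prod_{t=\ell}^{k-1}(1-h_t)\big)$. The function $\psi(h)=1-(1-h)_+^{k-\ell}$ is nondecreasing and concave on $[0,\infty)$, with $\psi(0)=0$. Changing its argument by a factor therefore changes its value by at most that factor.

**Part (b).** Take $\ell=O(n_*\log(2/\varepsilon))$, with $n_*$ bounded through $\rho$. For $k\le\ell$, use $\Pr(\tau\le k)=\sum_{t\le k}e_t$. All the formulas amplify relative errors by a bounded factor, so it suffices to approximate $s_t$, $e_t$ and $g_t$ for $t\le\ell+1$.

Split the complement of $C$ according to the first violated inequality, and discard pieces with empty interior. Up to the explicit Gaussian normalization, each required number is then a sum of polynomially many integrals $\int_{\mathrm P}e^{-E}$. Here $\mathrm P\subset\mathbb R^N$ is a full-dimensional rational polyhedron, $N=mt$, and $E$ is a rational strictly convex quadratic function.

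Compute $\min_{\mathrm P}E$ by convex quadratic programming and factor it out, so that the minimum becomes zero. Let $v(s)=\operatorname{vol}(\mathrm P\cap\{E\le s\})$. Rounding $E$ up to a multiple of a small rational $\eta$ shows that, within a factor $e^\eta$, the integral equals
$$(1-e^{-\eta})\sum_{j\ge1}e^{-j\eta}\,v(j\eta).$$
Convexity gives $v(s)\le s^Nv(1)$ for $s\ge1$, and the integral is at least $v(1)/e$. The sum can thus be cut at $j\eta=O(N\log(2N)+\log(1/\eta))$, with relative error $\eta$.

Each remaining $v(j\eta)$ is the volume of a convex body with a polynomial-time membership test. The body has inner and outer balls of polynomial bit length. An inner ball is obtained by shrinking a ball in $\mathrm P$ towards the minimizer of $E$. By [17], such volumes can be approximated with relative error $\eta$ in randomized polynomial time, with logarithmic dependence on the inverse failure probability. Take $\eta$ to be a small multiple of $\varepsilon$ and apply a union bound. ∎

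### A.6 Proof of Lemma 2

Fix $\theta\in(0,1)$ and means $u\ne v$ with $|u-v|\le D'$; the case $u=v$ is trivial. After a rigid motion, $u<v$ are points of the first coordinate axis.

**Step 1: reduction to a line.** For $t\in[0,\frac12]$ and $x\in\mathbb R$, let
$$\Phi(t,x)=\log\mathbb E\,f\big(x+\sqrt{1-t}\,w_1,\ w_2,\dots,w_m\big),$$
and define $\Psi$ from $g$ in the same way. At $t=0$ these are $\log Sf$ and $\log Sg$ on the axis. Both are smooth and solve
$$\partial_t\Phi+\tfrac12\partial_x^2\Phi+\tfrac12(\partial_x\Phi)^2=0 .\tag{7}$$
Moreover, $\partial_x\Phi=(\mu-x)/(1-t)$, where $\mu=\mu(t,x)$ is a weighted mean of first coordinates of points of $C$. The second derivative $\partial_x^2\Phi$ is bounded. The same statements hold for $\Psi$.

Apply Lemma 1(b) with equal parameters, after whitening the covariance $\operatorname{diag}(\frac12,1,\dots,1)$. No cost is added, so for all real $x,y$ and all $\eta\in(0,1)$,
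$$\Phi(\tfrac12,x)+\Psi(\tfrac12,y)-\Psi(\tfrac12,x_\eta)-\Phi(\tfrac12,y_\eta)\le c/\sqrt\eta .\tag{8}$$

**Step 2: a random exchange parameter.** Let $W$ be a scalar Brownian motion, and solve
$$dX=\alpha\,dt-dW,\qquad dY=\beta\,dt+dW,\qquad X_0=u,\quad Y_0=v,$$
with $\alpha=\partial_x\Phi(t,X)$ and $\beta=\partial_x\Psi(t,Y)$. These drifts are Lipschitz. Put $Z=Y-X$. While $Z>0$, define
$$\xi_t=\theta Z_0\exp\int_0^t\frac{\beta-\alpha}{Z}\,ds,\qquad N_t=\frac{Z_t}{\xi_t}.$$
Then $N_0=1/\theta>1$, $d\xi=N^{-1}(\beta-\alpha)\,dt$, and $dN=2N\,dW/Z$. Let $\varsigma$ be the first time at which $N=1$, with $\varsigma=\infty$ if there is none.

We check that $Z$ cannot reach zero before $N$ reaches one. With $L=\int2\,dW/Z$, we have $N=N_0\exp(L-\frac12\langle L\rangle)$. Suppose that $Z$ first vanishes at $t_0$. If $\langle L\rangle_{t_0}<\infty$, then $\log N$ stays bounded, and so does $\log\xi$ by the Cauchy–Schwarz inequality. This contradicts $Z=N\xi\to0$. Hence $\langle L\rangle_{t_0}=\infty$, so $N\to0$ and $\varsigma<t_0$.

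**Step 3: a submartingale.** Up to time $\varsigma\wedge\frac12$, put
$$\Lambda_t=\Phi(t,X)+\Psi(t,Y)-\Psi(t,X+\xi)-\Phi(t,Y-\xi).$$
The quantity to be bounded is $\Lambda_0$.

Consider a process with drift $a$ and noise $\pm dW$. By (7) and Itô's formula, $\Phi$ or $\Psi$ evaluated along it has drift $ap-p^2/2$, where $p$ is the spatial derivative. This is at most $a^2/2$, with equality when $a=p$. Writing $\eta=1/N\in(0,1]$, the drift of $\Lambda$ is therefore at least
$$\tfrac12\Big[\alpha^2+\beta^2-\big(\alpha+\eta(\beta-\alpha)\big)^2-\big(\beta-\eta(\beta-\alpha)\big)^2\Big]=\eta(1-\eta)(\beta-\alpha)^2\ge0 .$$
All four points lie in $[X,Y]$, and the derivatives grow at most linearly. The stochastic integrals are thus true martingales.

At time $\varsigma$ we have $\xi=Z$, so $\Lambda_\varsigma=0$. Put $H_t=\sqrt{N_t/N_0}\;\mathbf 1\{t<\varsigma\}$. Optional stopping and (8) give
$$\Lambda_0\le\frac c{\sqrt\theta}\,\kappa,\qquad\text{where }\kappa=\mathbb EH_{1/2}.$$

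**Step 4: the contraction factor.** Itô's formula gives $d\sqrt N=\sqrt N\,dW/Z-\sqrt N\,dt/(2Z^2)$. Nonnegative local martingales are supermartingales. Hence, for $t\le\frac12$,
$$\mathbb EH_t^2\le1,\qquad\mathbb EH_t\ge\kappa,\qquad\kappa\le1-\frac12\int_0^{1/2}\mathbb E\big[H_t/Z_t^2\big]\,dt .$$
Before $\varsigma$ we have $\beta-\alpha\le(D-Z)/(1-t)\le2D$, and so $0<Z_t\le D'+D+2|W_t|$. Since $2\|W_t\|_4<2$ for $t\le\frac12$, it follows that $\mathbb E[Z_t^4\mathbf 1\{t<\varsigma\}]\le\rho^4$. Two applications of the Cauchy–Schwarz inequality give
$$\kappa^2\le\mathbb E\big[H_t/Z_t^2\big]\;\mathbb E\big[H_tZ_t^2\big]\le\rho^2\,\mathbb E\big[H_t/Z_t^2\big].$$
Therefore $\kappa\le1-\kappa^2/(4\rho^2)$. If $\kappa\ge0.9$, this yields $\kappa\le1-1/(5\rho^2)$. If $\kappa<0.9$, the same bound holds because $\rho\ge2$. ∎

### A.7 Proof of Theorem 4

Exchange bounds pass from $(Sf,Sg)$ on $FC+A$ to $(\mathcal Bf,\mathcal Bg)$ on $C$. Indeed, let $a$ and $a'$ attain $\mathcal Bf(x)$ and $\mathcal Bg(y)$, and put $u=Fx+a$ and $v=Fy+a'$. Since $A$ is convex, $u_\theta\in Fx_\theta+A$ and $v_\theta\in Fy_\theta+A$. Thus $Sg(u_\theta)\le\mathcal Bg(x_\theta)$ and $Sf(v_\theta)\le\mathcal Bf(y_\theta)$.

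By Lemma 1(a) with $\eta=1$, the pair $(\mathcal Bf,\mathcal Bg)$ has cost at most $DD'$ at every $\theta$. As $DD'\le\rho^2/4$, this proves (6) for $n=1$.

For $n\ge2$, apply Lemma 2 at each of the next $n-2$ steps, and Lemma 1(a) with $\theta=0$ at the last. For every $\eta\in(0,1]$ this gives
$$d(\mathcal B^nf,\mathcal B^ng)\le DD'\Big(\eta+\eta^{-1/2}e^{-(n-2)/(5\rho^2)}\Big).$$
Choose $\eta=e^{-2(n-2)/(15\rho^2)}$. The right side becomes $2DD'\eta\le\frac12\rho^2e^{-(n-2)/(8\rho^2)}$, which implies (6).

Now let $p=\frac12e^{-D^2/4}$, and let $r_-$ and $r_+$ be the minimum and maximum of $V_{n+1}/V_n$ on $C$. By (6) and the choice of $n$,
$$\log(r_+/r_-)=d(\mathcal B^nV_1,\mathcal B^n1)\le\varepsilon p .$$
For $k\le n$, the lookahead strategy is optimal. For $k>n$, let $\mathcal B_0$ be the linear operator of the feedback that attains $\mathcal BV_n$, so that $\mathcal B_0V_n=V_{n+1}$. Both operators are monotone and positively homogeneous. Hence
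$$U_k=\mathcal B_0^{\,k-n}V_n\ge r_-^{\,k-n}V_n,\qquad V_k=\mathcal B^{k-n}V_n\le r_+^{\,k-n}V_n .$$
It follows that $U_k\ge e^{-\varepsilon pk}V_k$. By (1), $V_k\le e^{-pk}$, so $U_k\ge V_k^{1+\varepsilon}$. Bernoulli's inequality gives the bound on the failure probability. ∎

### A.8 Proof of Proposition 1

**Part (a).** Fix $\vartheta\in(0,\pi/2)$ with $\vartheta^2>c$, and let $s_k=\cos(\vartheta(2k/n-1))$. Use the cell $[-r,r]$, zero offsets, and the modes $F_k=s_{k+1}/s_k$ in order. Then $D=2r$, and $D'\le2D$ for large $n$.

Let $J(x,y)$ be the minimum of $\sum_{k<n}(z_{k+1}-F_kz_k)^2$ over paths in $[-1,1]$ from $x$ to $y$. The kernel of $K_\omega$ is continuous. By Laplace's method, its logarithm at $(rx,ry)$ is $-\frac12r^2J(x,y)+o(r^2)$ as $r\to\infty$. Concentrating $f$ and $g$ at the two endpoints and using symmetry, we obtain
$$\liminf_{r\to\infty}\frac{n\,\Delta(\omega)}{D^2}\ge\frac n4\big(J(-1,1)-J(1,1)\big).$$

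The constant path gives $J(1,1)\le\sum_k(1-F_k)^2$. Every path from $-1$ to $1$ satisfies $\sum_k(z_{k+1}-F_kz_k)/s_{k+1}=2/\cos\vartheta$. By the Cauchy–Schwarz inequality,
$$J(-1,1)\ge\frac{4}{\cos^2\vartheta\,\sum_{k=1}^ns_k^{-2}} .$$
Passing to the limit in the Riemann sums gives
$$\limsup_n\frac n4J(1,1)\le\vartheta(\tan\vartheta-\vartheta),\qquad\liminf_n\frac n4J(-1,1)\ge\vartheta(\tan\vartheta+\cot\vartheta).$$
The difference exceeds $\vartheta^2>c$. Take $n$ large, and then $r$ large.

**Part (b).** Center the interval at zero. The one-step operator $K$ is compact and self-adjoint on $L^2$, has norm at most one, and preserves odd functions. Let $f(x)=\sin(2\pi x/D)$, extended by zero. Plancherel's identity and Jensen's inequality give
$$\frac{\langle f,Kf\rangle}{\|f\|^2}\ge\exp\Big(-\frac{\|f'\|^2}{2\|f\|^2}\Big)=e^{-2\pi^2/D^2}.$$
Hence some odd eigenfunction has eigenvalue at least $e^{-2\pi^2/D^2}$. Apply Hopf's inequality for $K^n$ to this eigenfunction and the positive principal one. We get $e^{-2\pi^2n/D^2}\le\tanh(\Delta(\omega)/4)\le\Delta(\omega)/4$.

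**Part (c).** Condition on all the absolute values $|\mathbf x(k)|\in[r,r+1]$. The sign changes are then independent. The one at step $k$ has odds $e^{-2|\mathbf x(k)||\mathbf x(k+1)|}\le e^{-2r^2}$. For $n\le e^{2r^2}/4$, a surviving path therefore keeps its initial sign with conditional probability at least $3/4$. Taking $f$ and $g$ to be the indicators of the two intervals gives a cross ratio of at least $9$. ∎
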